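\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Gated Relaxed Actor-Critic: Global Convergence of Gradient Training for Continuous-Time Optimal Control with Bounded Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theorem for the Relaxed Continuous-Time Actor-Critic (RCTAC) of Duan et al.\ assumes that value functions are smooth, that networks make no approximation error, and that gradient descent finds global minima. This paper removes all three premises for a modified network and loss. The system is known, locally Lipschitz and possibly non-affine, with a compact input set. The undiscounted optimal cost is required only to tend to zero at the origin and to have a bounded sublevel set containing the initial states. The network is a gated collection of actor-critic heads that includes a sufficiently fine family of quadratic heads. We prove that every approximate stationary point of a one-sided Hamiltonian loss is nearly optimal: the critic is uniformly close to the optimal cost, and the actor practically stabilizes the system, reaching a ball of radius $\epsilon$ at a cost at most $\epsilon$ above the optimum. Projected stochastic gradient descent with growing batches finds such a point from any initial weights. As $\epsilon\to0$ and the width grows, the critics converge uniformly. If the optimal cost is $C^1$ and the optimal control is unique, so do the actors, evaluated at proximal points. Under a growth condition at the origin, the width, iterations and samples number $\epsilon^{-O(n+m)}$ for $n$ states and $m$ inputs, and an exponent linear in $n+m$ is unavoidable.
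\end{abstract}

\section{Introduction}
Dynamic programming reduces infinite horizon optimal control in Continuous Time (CT) to the Hamilton-Jacobi-Bellman (HJB) equation. For nonlinear systems its solution is seldom explicit and often not differentiable \cite{bardi}. Adaptive Dynamic Programming (ADP) represents the value function by a critic and the feedback by an actor, and tunes them using the Hamiltonian at sampled states.

The classical approach is Policy Iteration (PI) from an admissible policy \cite{abukhalaf,leesutton}; value iteration avoids this initialization \cite{bian}. Duan \emph{et al.}\ \cite{duan} proposed the Relaxed Continuous-Time Actor-Critic (RCTAC), in which joint gradient descent on the squared Hamiltonian precedes a relaxed form of PI. Their Theorem 1 asserts that, for non-affine systems and arbitrary initial weights, the critic and actor converge uniformly to the optimal value function $V^\star$ and policy $\pi^\star$. It rests on three premises:
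\begin{itemize}
\item \textit{P1: Smoothness.} A continuous stabilizing policy exists, and the value functions involved are $C^1$.
\item \textit{P2: Global Optimization.} Stochastic Gradient Descent (SGD) finds global minima of the nonconvex losses in polynomial time.
\item \textit{P3: Exact Representation.} Approximation errors of the networks can be ignored.
\end{itemize}
P1 fails for systems as simple as the nonholonomic integrator. P2 and P3 cannot just be replaced by small tolerances: Section~\ref{sec.ex1} gives positive definite critics and destabilizing actors whose Hamiltonian is uniformly as small as desired.

Later work addresses parts of this problem. PI with artificial viscosity converges without P1 for finite horizon and discounted problems \cite{tang,cho}. Neural versions have error bounds in terms of the residual left by training \cite{kim}. Meng \emph{et al.}\ \cite{meng} treat viscosity solutions for undiscounted input-affine problems, assuming an admissible initial policy and arbitrarily small training error. Liu \cite{liu} converts verified residual bounds into bounds on the optimality gap. These results do not show that training produces a small residual. Training itself has been analyzed in the wide-network limit, for stochastic control \cite{cohen} and for a class of nonlinear partial differential equations \cite{sirignano}. The closest results on stationary points are those of Esteve-Yag\"ue \emph{et al.}\ \cite{esteve} and Bokanowski \emph{et al.}\ \cite{bokanowski}. They show that the squared residual of suitable monotone finite-difference schemes has no spurious critical points as a function of the grid values. On the representation side, Ancona and Bressan \cite{ancona} and Bressan and Priuli \cite{priuli} construct nearly optimal feedbacks from minima of quadratic functions, starting from a known value function.

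This paper proves a convergence theorem without P1--P3. We keep the joint gradient step of RCTAC and change the network and the loss. We assume locally Lipschitz data, a compact input set, and that $V^\star$ tends to zero at the origin and has a suitable bounded sublevel set. The network must contain a fine family of quadratic heads, and may contain other smooth trainable heads. The contributions are:
\begin{enumerate}
\item Every approximate stationary point of the loss, as a function of the weights of a finite network, gives a uniformly accurate critic. Its actor is practically stabilizing and reaches a prescribed small ball at nearly optimal cost (Theorem~\ref{thm.main}(i)).
\item Projected SGD with growing batches reaches such points from every initialization, with an explicit iteration bound and an observable stopping test. As the tolerance shrinks and the width grows, the critics converge uniformly to $V^\star$. When $V^\star$ is $C^1$ and $\pi^\star$ is unique, the actors evaluated at proximal points converge uniformly to $\pi^\star$ (Theorem~\ref{thm.main}(ii), (iii)).
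\item Under a growth condition at the origin, accuracy $\epsilon$ costs $\epsilon^{-O(n+m)}$ heads, iterations and samples (Theorem~\ref{thm.rate}). Every algorithm needs at least order $\epsilon^{-(n+m-1)}$ model evaluations in the worst case (Proposition~\ref{prop.lower}).
\end{enumerate}
To our knowledge, no earlier result guarantees near-optimality of gradient training of a finite actor-critic network, from arbitrary weights, for undiscounted non-affine problems with nonsmooth value functions.

\textbf{Organization:} Section~\ref{sec.pre} introduces the problem and the network. Section~\ref{sec.alg} presents the algorithm and its analysis. Section~\ref{sec.res} treats three examples analytically, and Section~\ref{sec.con} concludes.

\section{Mathematical Preliminaries}\label{sec.pre}
We write $|\cdot|$ for the Euclidean norm, $B_r$ for the closed ball of radius $r$ about the origin, and $s_+=\max\{s,0\}$.

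\subsection{HJB Equation}
Consider
\begin{equation}\label{eq.sys}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in U,
\end{equation}
where $U\subset\R^m$ is compact and contains $0$. It need not be convex. The dynamics $f$ and the running cost $l\ge0$ are known and locally Lipschitz on $\R^n\times U$, with $l(0,0)=0$ and $l(x,u)>0$ for $x\ne0$. The optimal value function is
\begin{equation}\label{eq.value}
V^\star(x)=\inf_{u(\cdot)}\int_0^\infty l(x(t),u(t))\dd t\in[0,\infty],\qquad x(0)=x,
\end{equation}
where the infimum is over measurable controls whose trajectories exist for all time. Concatenating controls shows that along every trajectory
\begin{equation}\label{eq.dpp}
V^\star(x(0))\le\int_0^t l(x(s),u(s))\dd s+V^\star(x(t)).
\end{equation}
The Hamiltonian is $H(x,u,v)=l(x,u)+v^\top f(x,u)$, and the HJB equation is $\min_{u\in U}H(x,u,\nabla V(x))=0$. In \cite{duan} the optimum is taken over continuous stabilizing policies and identified with a smooth solution of this equation. Definition \eqref{eq.value} is the usual extension to the nonsmooth case.

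Let $\Omega$ be a compact set of initial states containing the origin.

\begin{assumption}\label{as.problem}
There are $M,R\ge1$ such that $V^\star<M$ on $\Omega$ and $\{V^\star\le M+1\}\subset B_R$. Moreover, $\nu(r):=\sup_{B_r}V^\star\to0$ as $r\to0$.
\end{assumption}

Put
\[
S=\{V^\star\le M\}\supset\Omega,\qquad \bar M=M+3,\qquad \bar R=R+3,\qquad D=B_{\bar R}.
\]
Let $L\ge1$ bound $|f|$, $l$ and their Lipschitz constants on $D\times U$. For $0<r\le R$ let
\[
\ell(r)=\min\{l(x,u):r\le|x|\le R,\ u\in U\}>0 .
\]
A trajectory of total cost at most $M+1$ stays in $\{V^\star\le M+1\}\subset B_R$, so its speed is at most $L$. Hence $V^\star(x)\ge\min\{M+1,\,r\ell(r/2)/(2L)\}$ for $|x|\ge r$. In particular, the sets $\{V^\star\le a\}$ shrink to the origin as $a\to0$.

Training states are drawn independently from a distribution $d_x$ on $D$ whose density is bounded below by a positive constant. Fix $d_0\in(0,1]$ such that every ball of radius $r$ contained in $D$ has probability at least $d_0r^n$.

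\subsection{Value Function and Policy Approximation}
The network has $N$ \emph{heads}. Head $j$ consists of a function $\phi_j(x;\theta)\ge0$, a policy $\pi_j(x;\theta)\in U$ and an output bias $\omega_j$. The weights $w=(\omega,\theta)$ range over $\mathcal W=[0,\infty)^N\times\Theta$, where $\Theta$ is a compact box. Define
\[
V_j(x)=\omega_j+\phi_j(x;\theta),\qquad H_j(x)=H\big(x,\pi_j(x;\theta),\nabla_x\phi_j(x;\theta)\big).
\]
Note that $H_j$ does not depend on $\omega$. The critic is $V_w(x)=\min_jV_j(x)$, and a head attaining the minimum is \emph{active} at $x$. The actor $\pi_w(x)$ is the output $\pi_j(x;\theta)$ of the first active head. Such critics come from max-plus methods \cite{fleming}; see also \cite{kunisch}.

The actor may be discontinuous. As in \cite{clss}, it is applied by sample-and-hold: $u(t)=\pi_w(x(k\Delta))$ on $[k\Delta,(k+1)\Delta)$.

\begin{assumption}\label{as.net}
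There is $K\ge1$ such that for every $j$, on $D\times\Theta$: the gradients $\nabla_x\phi_j$, $\nabla_\theta\phi_j$ and $\nabla_\theta H_j$ exist and have norm at most $K$; $\nabla_x\phi_j$ and $\pi_j$ are $K$-Lipschitz in $x$; and $\nabla_\theta\phi_j$ and $\nabla_\theta H_j$ are $K$-Lipschitz in $\theta$.
\end{assumption}

Put $A=9K^2L^2$. Then $|H_j|\le2KL$, and $H_j$ is $5K^2L$-Lipschitz in $x$. Thus $V_j$ and $H_j$ are both $A$-Lipschitz on $D$. Over-parameterization has the following precise meaning.

\begin{definition}[Rich Network]\label{def.rich}
The network is $(\kappa,\gamma)$-rich if for all $\theta\in\Theta$, $c\in D$ and $u\in U$, some head $j$ satisfies, for all $x\in D$,
\[
\big|\phi_j(x;\theta)-\kappa|x-c|^2\big|\le\gamma,\quad
|\nabla_x\phi_j(x;\theta)-2\kappa(x-c)|\le\gamma,\quad
|\pi_j(x;\theta)-u|\le\gamma .
\]
\end{definition}

For example, take the \emph{grid heads} $\phi_j=\kappa|x-c_j|^2$, $\pi_j\equiv u_j$, where $(c_j,u_j)$ runs over the product of a $\gamma/(4\kappa\bar R)$-net of $D$ and a $\gamma$-net of $U$. For $\gamma\le1\le\kappa$ there are $O((\kappa/\gamma)^n\gamma^{-m})$ of them. They form a rich network and satisfy Assumption~\ref{as.net} with $K=4\kappa\bar R$. Adding heads preserves richness. If $f$ and $l$ are $C^2$, one may add any smooth multi-layer critic with nonnegative output together with any smooth actor with values in $U$, and train all their weights.

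\section{Gated Relaxed Actor-Critic}\label{sec.alg}
The warm-up phase of \cite{duan} descends $\E[H^2]$ in order to reach $H\le0$. We penalize only violations of this inequality, weight them more heavily where the critic is low, and push the biases down. One descent then serves both to stabilize the system and to improve the policy.

\subsection{Description of the Algorithm}
Fix a tolerance $0<\epsilon\le1/2$ with $\nu(2\epsilon)\le M$. With the positive parameters $\delta,\tau,\lambda$ specified below, let
\[
p_j(x)=\frac{e^{-V_j(x)/\tau}}{\sum_ke^{-V_k(x)/\tau}},\qquad g(s)=(\bar M-s)_+^2,\qquad
h_j(x)=\begin{cases}0,&|x|<\epsilon/2,\\ (H_j(x)+\delta)_+^2,&\epsilon/2\le|x|\le R+1,\\ 1,&|x|>R+1.\end{cases}
\]
The last case forces the critic to be large near the boundary of $D$. The loss is
\begin{equation}\label{eq.loss}
\cL(w)=\E_{x\sim d_x}[F(x;w)]+\lambda\sum_j\omega_j,\qquad F=\sum_jp_j\,g(V_j)\,h_j .
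\end{equation}
Weighting individual losses by a softmax gate is the mixture-of-experts device of \cite{jacobs}. One-sided Lyapunov losses and their restriction to a sublevel set appear in \cite{chang,yang}.

Call $T\ge1$ an \emph{$\epsilon$-horizon} if from every $x\in S$ some trajectory in $B_R$ reaches $B_{\epsilon/8}$ within time $T$ at cost at most $V^\star(x)+\epsilon/4$. Lemma~\ref{lem.horizon} gives explicit choices. Fix such a $T$ and set
\begin{equation}\label{eq.par1}
\delta=\frac{\epsilon}{16T},\qquad \kappa=\frac{2L\bar M}{\delta^2}e^{3LT},\qquad \gamma=\Big(\frac{\delta}{5L\kappa\bar R}\Big)^2 .
\end{equation}
Given the network, let $\tau$ be the largest of $\gamma^2,\gamma^2/2,\gamma^2/4,\dots$ for which
\begin{equation}\label{eq.par2}
\lambda:=\frac{\delta^2d_0}{100N^2}\Big(\frac{\tau}{2A}\Big)^n\quad\text{satisfies}\quad 4A\bar M^2e^{-\gamma/\tau}<\tau\lambda .
\end{equation}
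It exists because $e^{-\gamma/\tau}$ decays faster than any power of $\tau$. Finally set
\begin{equation}\label{eq.par3}
\beta=6\Big(\frac{A\bar M}{\tau}\Big)^2,\qquad b_i=\Big\lceil\frac{32\beta^2(i+1)^2}{\epsilon\lambda^2}\Big\rceil .
\end{equation}
We will use that $\tau,\gamma,\lambda\le\delta/4$, $\delta\le\epsilon/16$, $\kappa\ge8$ and $0\le h_j\le A$.

\begin{algorithm}[!htb]
\caption{Gated RCTAC}\label{alg.main}
\begin{algorithmic}
\STATE Choose any $w^0\in\mathcal W$
\FOR{$i=0,1,2,\dots$}
\STATE Draw $b_i$ states from $d_x$; let $G^i$ be the resulting sample-average estimate of $\nabla\cL(w^i)$
\STATE Let $w^{i+1}$ be the projection of $w^i-G^i/\beta$ onto $\mathcal W$
\STATE Stopping test: if $\beta|w^{i+1}-w^i|\le\lambda/4$, return $w^i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and Optimality Analysis}
Assumptions~\ref{as.problem} and \ref{as.net} are in force throughout. The following growth condition, with constants $C,q\ge1$, is needed only for the polynomial bound:
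\begin{equation}\label{eq.growth}
|x|^q\le C\,l(x,u)\ \text{ on }B_R\times U,\qquad V^\star(x)\le C\,l(x,u)\ \text{ on }\{V^\star\le M+1\}\times U .
\end{equation}
Up to the value of $C$, it is a condition near the origin only.

\begin{lemma}\label{lem.horizon}
Let $\ell=\ell(\epsilon/8)$. Then $1+(M+1)/\ell$ is an $\epsilon$-horizon. Under \eqref{eq.growth}, so is $1+2C\big(\ln\frac{M+1}{\ell}\big)_+$.
\end{lemma}
\begin{proof}
From $x\in S$ take a trajectory of total cost at most $V^\star(x)+\epsilon/4\le M+1$. It stays in $\{V^\star\le M+1\}$, and $l\ge\ell$ until the time $t_0$ at which it first reaches $B_{\epsilon/8}$. Hence $t_0\le(M+1)/\ell$.

Under \eqref{eq.growth}, require also that the total cost be at most $V^\star(x)+C\ell$. Let $J(t)$ be the cost remaining at time $t$. By \eqref{eq.dpp}, for almost every $t<t_0$,
\[
J(t)\le V^\star(x(t))+C\ell\le2C\,l(x(t),u(t))=-2C\dot J(t).
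\]
If $t_0>1$, then $\ell\le J(t_0-1)\le(M+1)e^{-(t_0-1)/(2C)}$, which gives the second bound.
\end{proof}

\begin{definition}[Near Stationarity]\label{def.stat}
Write $\partial_j=\partial/\partial\omega_j$. A point $w\in\mathcal W$ is nearly stationary if, for every $j$, we have $\partial_j\cL(w)\ge-\lambda/2$, and also $\partial_j\cL(w)\le\lambda/2$ whenever $\omega_j>\lambda$.
\end{definition}

Every first-order stationary point of $\cL$ on $\mathcal W$ is nearly stationary. The next lemma follows the standard descent analysis for nonconvex losses (cf.\ \cite{ghadimi}).

\begin{lemma}\label{lem.sgd}
Let $I=64\beta\cL(w^0)/\lambda^2+5$. If Algorithm~\ref{alg.main} is run without stopping, the expected number of iterates that are not nearly stationary is at most $I$. With the stopping test, it terminates almost surely. With probability at least $1-\epsilon$, it returns a nearly stationary point within $I$ iterations.
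\end{lemma}
\begin{proof}
Fix $x$ and let primes denote derivatives along a unit-speed segment in $\mathcal W$. First derivatives are Lipschitz, and second derivatives are understood almost everywhere. We have $|V_j'|\le2K$, $|V_j''|\le K$ and $p_j'=-p_j(V_j'-\sum_kp_kV_k')/\tau$. Using $V_j\ge0$ and $\bar M\ge4$, and writing $g_j=g(V_j)\le\bar M^2$, we obtain
\[
|p_j'|\le\frac{4K}{\tau}p_j,\quad |p_j''|\le\frac{26K^2}{\tau^2}p_j,\quad |g_j'|\le K\bar M^2,\quad |g_j''|\le K^2\bar M^2,\quad |h_j'|,|h_j''|\le A .
\]
The product rule and $\sum_jp_j=1$ give $|\nabla_wF|\le6A\bar M^2K/\tau\le\beta$ and $|F''|\le46A\bar M^2K^2/\tau^2\le\beta$.

Let $s_i=w^{i+1}-w^i$, $\xi_i=G^i-\nabla\cL(w^i)$ and $\Xi=\sum_i|\xi_i|^2$. Then $\E\,\Xi\le\sum_i\beta^2/b_i\le\epsilon\lambda^2/16$. The projection satisfies $(G^i)^\top s_i\le-\beta|s_i|^2$, so
\[
\cL(w^{i+1})-\cL(w^i)\le-\frac\beta2|s_i|^2+|\xi_i||s_i|\le-\frac\beta4|s_i|^2+\frac{|\xi_i|^2}{\beta}.
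\]
Since $\cL\ge0$, summing gives $\sum_i\beta^2|s_i|^2\le4\beta\cL(w^0)+4\Xi$. Thus at most $64(\beta\cL(w^0)+\Xi)/\lambda^2$ indices fail the test, and this number is almost surely finite. At most $16\Xi/\lambda^2$ indices have $|\xi_i|>\lambda/4$.

At every other index, $w^i$ is nearly stationary. Indeed, $\beta(\omega_j^i-\omega_j^{i+1})=\min\{\beta\omega_j^i,G_j^i\}$. The test therefore gives $G^i_j\ge-\lambda/4$, and also $G^i_j\le\lambda/4$ when $\omega^i_j>\lambda$. Moreover $|G_j^i-\partial_j\cL(w^i)|\le\lambda/4$. Taking expectations of the two counts proves the first claim. The last claim holds on the event $\Xi\le\lambda^2/16$, which has probability at least $1-\epsilon$ by Markov's inequality.
\end{proof}

We now show that nearly stationary points solve the control problem. From here on $g'$ is the ordinary derivative of $g$. Since the $h_k$ do not depend on $\omega$,
\begin{equation}\label{eq.grad}
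\partial_j\cL=\lambda-\E\big[p_j|g'(V_j)|h_j\big]-\frac1\tau\E\big[p_jg(V_j)h_j\big]+\frac1\tau\E[p_jF].
\end{equation}
This identity is used twice. Its sum over $j$ yields stability, and one suitably chosen coordinate yields optimality.

\begin{lemma}\label{lem.ham}
Let $w$ be nearly stationary, and let $x\in D$ satisfy $|x|\ge\epsilon$ and $V_w(x)\le M+1$. Then $|x|<R+2$, and $H_j(x)\le-\delta/2$ for every head $j$ active at $x$.
\end{lemma}
\begin{proof}
The last two terms of \eqref{eq.grad} cancel when summed over $j$. Hence
\begin{equation}\label{eq.sum}
\E\Big[\sum_kp_k|g'(V_k)|h_k\Big]=N\lambda-\sum_k\partial_k\cL\le\frac32N\lambda .
\end{equation}
Suppose that $j$ is active at $x$, and that $|x|\ge R+2$ or $H_j(x)>-\delta/2$. Let $y\in D$ with $|y-x|\le\tau/A$. Then $V_j(y)\le V_w(y)+2\tau$, so $p_j(y)\ge e^{-2}/N$. Also $V_j(y)\le M+2$, so $|g'(V_j(y))|\ge2$. Finally $|y|\ge\epsilon/2$, and either $|y|>R+1$ or $H_j(y)+\delta\ge\delta/2-\tau\ge\delta/4$. In both cases $h_j(y)\ge\delta^2/16$.

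The set of these $y$ contains a ball of radius $\tau/(2A)$. The left side of \eqref{eq.sum} is therefore at least
\[
\frac{\delta^2d_0}{8e^2N}\Big(\frac{\tau}{2A}\Big)^n=\frac{100}{8e^2}N\lambda>\frac32N\lambda,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem.loop}
Let $w$ be nearly stationary, $x(0)\in D$ and $V_w(x(0))\le M+1$. Apply $\pi_w$ with sampling period $\Delta\le\delta/(2A)$. Then there is a first sampling instant $t_*$ with $|x(t_*)|<\epsilon$. For $0\le t\le t_*$, the state lies in $D$ and
\begin{equation}\label{eq.decrease}
V_w(x(t))+\int_0^tl(x(s),u(s))\dd s+\frac{\delta t}{4}\le V_w(x(0)).
\end{equation}
In particular, $V^\star(x(0))\le V_w(x(0))+\nu(\epsilon)$.
\end{lemma}
\begin{proof}
Suppose $|x(0)|\ge\epsilon$. Let $j$ be the selected head and $u$ the held input. By Lemma~\ref{lem.ham}, $|x(0)|<R+2$. As $L\Delta\le\epsilon$, the state stays in $D$ on $[0,\Delta]$. The map $y\mapsto H(y,u,\nabla_x\phi_j(y))$ is $3KL$-Lipschitz, so on this interval
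\[
l(x(t),u)+\frac{\mathrm d}{\mathrm dt}V_j(x(t))\le-\frac\delta2+3KL^2\Delta\le-\frac\delta4 .
\]
Integrating, and using $V_w\le V_j$ with equality at $x(0)$, gives \eqref{eq.decrease} on $[0,\Delta]$. The hypotheses then hold at $x(\Delta)$, and the argument repeats until $t_*$. This time is finite because $V_w\ge0$. The last claim follows from \eqref{eq.dpp} and \eqref{eq.decrease} at $t=t_*$.
\end{proof}

To bound the critic from above, we compare it with other choices of biases.

\begin{definition}[Certificate]\label{def.cert}
Fix $\theta$. Given a nonempty set $\mathcal J$ of heads and numbers $\bar\omega_j\ge0$ for $j\in\mathcal J$, put $\bar V_j=\bar\omega_j+\phi_j(\cdot;\theta)$ and $\bar V=\min_{j\in\mathcal J}\bar V_j$. These data form a certificate at $\theta$ if, for all $j\in\mathcal J$ and $x\in D$,
\[
\bar V_j(x)\le\min\{\bar V(x)+\gamma,\ \bar M\}\quad\Longrightarrow\quad h_j(x)=0 .
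\]
\end{definition}

\begin{lemma}\label{lem.compare}
If $w=(\omega,\theta)$ is nearly stationary, then $V_w\le\bar V+\lambda$ on $D$ for every certificate at $\theta$.
\end{lemma}
\begin{proof}
As in a discrete maximum principle, let $j$ maximize $\omega_j-\bar\omega_j$ over $\mathcal J$. It suffices to show that this maximum is at most $\lambda$. Suppose it is larger. Then $\omega_j>\lambda$, so $\partial_j\cL\le\lambda/2$.

Consider any $x$ with $h_j(x)>0$ and $V_j(x)<\bar M$. Then $\bar V_j(x)<\bar M$. By Definition~\ref{def.cert}, some $k\in\mathcal J$ has $\bar V_j(x)-\bar V_k(x)>\gamma$. By the choice of $j$,
\[
V_j(x)-V_k(x)\ge\bar V_j(x)-\bar V_k(x)>\gamma,
\]
so $p_j(x)\le e^{-\gamma/\tau}$. At all other $x$, the two subtracted integrands in \eqref{eq.grad} vanish. Since $F\ge0$ and $|g'|+g/\tau\le2\bar M^2/\tau$ on $[0,\infty)$, we conclude from \eqref{eq.par2} that
\[
\partial_j\cL\ge\lambda-\frac{2A\bar M^2}{\tau}e^{-\gamma/\tau}>\frac\lambda2,
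\]
a contradiction.
\end{proof}

Lemmas~\ref{lem.sgd}--\ref{lem.compare} do not use richness. It enters in the next lemma, which shows that a good certificate exists. The passage to finitely many quadratics, each active only near one point, follows an idea of \cite{ancona,priuli}. The trajectories in the proof are never computed by the algorithm.

\begin{lemma}\label{lem.exist}
If the network is $(\kappa,\gamma)$-rich, then at every $\theta\in\Theta$ there is a certificate with $\bar V\le V^\star+3\epsilon/4+2\gamma$ on $S$.
\end{lemma}
\begin{proof}
\emph{Step 1: Quadratics along trajectories.} Partition the bounded set $S$ into finitely many nonempty sets of diameter at most $\sqrt{\epsilon/(4\kappa)}$. In each, choose a point $a$ at which $V^\star$ is within $\epsilon/8$ of its infimum over that set. Let $(z_a,u_a)$ be a trajectory and control from $a$ as in the definition of $T$, defined on $[0,T_a]$ with $T_a\le T$ and $|z_a(T_a)|\le\epsilon/8$. Put $\mu(t)=\frac\kappa2e^{-3Lt}$, so that $L\bar M/\delta^2\le\mu\le\kappa/2$ on $[0,T]$. Define
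\[
P_{a,t}(x)=\int_t^{T_a}\big(l(z_a(s),u_a(s))+4\delta\big)\dd s+\mu(t)|x-z_a(t)|^2,\qquad
W(x)=\min_a\min_{0\le t\le T_a}P_{a,t}(x).
\]
For $x\in S$, take $t=0$ and the point $a$ chosen in the set containing $x$. This gives
\begin{equation}\label{eq.W}
W(x)\le V^\star(a)+\frac\epsilon4+4\delta T+\frac\epsilon8\le V^\star(x)+\frac{3\epsilon}4 .
\end{equation}

\emph{Step 2: A control for each state.} For each $y\in D$ fix a pair $(a,t)$ attaining $W(y)$. Write $P_y=P_{a,t}$, $z_y=z_a(t)$, $\mu_y=\mu(t)$ and $v_y=\nabla P_y(y)=2\mu_y(y-z_y)$. Call $y$ \emph{terminal} if $t=T_a$, and in that case set $u_y=0$. We claim that otherwise some $u_y\in U$ satisfies
\begin{equation}\label{eq.Hy}
H(y,u_y,v_y)\le-3\delta .
\end{equation}
The function $s\mapsto P_{a,s}(y)$ is absolutely continuous, with derivative
\[
-l(z_a,u_a)-4\delta-3L\mu|y-z_a|^2-2\mu(y-z_a)^\top f(z_a,u_a)
\]
almost everywhere. It is minimal at $t<T_a$, so this expression is nonnegative along some sequence $s_k\downarrow t$. Pass to a subsequence with $u_a(s_k)\to u_y\in U$. With $r=|y-z_y|$, the limit reads $H(z_y,u_y,v_y)\le-4\delta-3L\mu_yr^2$. Replacing the first argument by $y$ adds at most $Lr+2L\mu_yr^2$. Since $Lr-L\mu_yr^2\le L/(4\mu_y)\le\delta$, this proves \eqref{eq.Hy}.

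\emph{Step 3: Selection of heads.} For $y\in D$ let
\[
Q_y(x)=P_y(x)+(\kappa-\mu_y)|x-y|^2=\zeta_y+\kappa|x-c_y|^2 .
\]
Here $c_y\in D$ is a convex combination of $y$ and $z_y$, and $\zeta_y\ge0$ because $Q_y\ge0$. Moreover,
\begin{equation}\label{eq.Q}
Q_y(y)=W(y),\qquad 2\kappa(y-c_y)=v_y,\qquad Q_y(x)\ge W(x)+\frac\kappa2|x-y|^2 .
\end{equation}
Let $j(y)$ be a head supplied by Definition~\ref{def.rich} for $(\theta,c_y,u_y)$, and let $\mathcal J=\{j(y):y\in D\}$. For each $j\in\mathcal J$ choose $y_j$ with $j(y_j)=j$ and $\zeta_{y_j}\le\inf\{\zeta_y:j(y)=j\}+\gamma$. Set $\bar\omega_j=\zeta_{y_j}$. For $x\in D$ we then have
\begin{equation}\label{eq.Vbar}
\bar V_j(x)\ge Q_{y_j}(x)-\gamma,\qquad \bar V(x)\le\bar V_{j(x)}(x)\le Q_x(x)+2\gamma=W(x)+2\gamma .
\end{equation}
With \eqref{eq.W}, this gives the asserted bound on $\bar V$.

\emph{Step 4: The certificate property.} Suppose $\bar V_j(x)\le\min\{\bar V(x)+\gamma,\bar M\}$, and let $y=y_j$. By \eqref{eq.Vbar}, $Q_y(x)\le W(x)+4\gamma$. Then \eqref{eq.Q} and $\kappa\ge8$ give $|x-y|\le\sqrt\gamma$. Also $\mu_y|x-z_y|^2\le Q_y(x)\le\bar M+1$, so $|x-z_y|\le2\delta\le\epsilon/8$. In particular $|x|\le R+1$.

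If $y$ is terminal, then $|x|\le\epsilon/4$ and $h_j(x)=0$. Otherwise, we use
\[
|v_y|\le4\kappa\bar R,\qquad |x-y|+|\pi_j(x)-u_y|\le2\sqrt\gamma,\qquad |\nabla_x\phi_j(x)-v_y|\le3\kappa\sqrt\gamma
\]
together with \eqref{eq.Hy} to obtain
\[
H_j(x)\le-3\delta+2L(1+4\kappa\bar R)\sqrt\gamma+3L\kappa\sqrt\gamma\le-3\delta+10L\kappa\bar R\sqrt\gamma=-\delta .
\]
Again $h_j(x)=0$.
\end{proof}

Two more definitions are needed to state the main result.

\begin{definition}[$\epsilon$-Solution]\label{def.sol}
A point $w\in\mathcal W$ is an $\epsilon$-solution if, for every $x\in S$:
\begin{itemize}
\item[(a)] $-\nu(\epsilon)\le V_w(x)-V^\star(x)\le\epsilon$;
\item[(b)] if $|x|\ge\epsilon$, every head active at $x$ has $H_j(x)\le-\delta/2$;
\item[(c)] for every sampling period $\Delta\le\delta/(2A)$, the actor $\pi_w$ steers $x$ into $B_\epsilon$ at a finite time $t_*$ with $\int_0^{t_*}l\dd t\le V^\star(x)+\epsilon$, and the state remains in $\{V^\star\le\epsilon+2\nu(2\epsilon)\}$ for all $t\ge t_*$.
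\end{itemize}
\end{definition}

\begin{definition}[Proximal Evaluation of the Actor; cf.\ \cite{clss}]
Given $x\in\Omega$, choose a minimizer $y\in D$ of $V_w(y)+|y-x|^2/(2\sqrt\epsilon)$. Set $\hat\pi_w(x)=\pi_w(y)$ if $|y|\ge\epsilon$, and $\hat\pi_w(x)=0$ otherwise.
\end{definition}

\begin{theorem}\label{thm.main}
Let Assumptions~\ref{as.problem} and \ref{as.net} hold. Let $0<\epsilon\le1/2$ satisfy $\nu(2\epsilon)\le M$, choose the parameters by \eqref{eq.par1}--\eqref{eq.par3}, and let the network be $(\kappa,\gamma)$-rich.
\begin{itemize}
\item[(i)] Every nearly stationary point of $\cL$ is an $\epsilon$-solution.
\item[(ii)] Let $w^0\in\mathcal W$ be arbitrary and $I=64\beta\cL(w^0)/\lambda^2+5$. With probability at least $1-\epsilon$, Algorithm~\ref{alg.main} returns an $\epsilon$-solution within $I$ iterations. If it is run without stopping, the expected number of iterates that are not $\epsilon$-solutions is at most $I$. Hence, almost surely, all sufficiently late iterates are $\epsilon$-solutions.
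\item[(iii)] Run the algorithm for a summable sequence of such tolerances $\epsilon_k$, each with its own rich network and arbitrary initial weights, and let $w_k$ be the outputs. Almost surely, $V_{w_k}\to V^\star$ uniformly on $S\supset\Omega$. Suppose in addition that $V^\star$ is $C^1$ near $\Omega$ and that $H(x,\cdot,\nabla V^\star(x))$ has a unique minimizer $\pi^\star(x)\in U$ for each $x\in\Omega$. Then, almost surely, $\hat\pi_{w_k}\to\pi^\star$ uniformly on $\Omega$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Lemmas~\ref{lem.compare} and \ref{lem.exist} give, on $S$,
\[
V_w\le V^\star+\frac{3\epsilon}{4}+2\gamma+\lambda\le V^\star+\epsilon\le M+1 .
\]
Lemmas~\ref{lem.ham} and \ref{lem.loop} now give (a), (b), and the claims in (c) up to time $t_*$.

For $t\ge t_*$, induction over sampling intervals shows that $x(t)\in D$ and $V_w(x(t))\le\epsilon+\nu(2\epsilon)\le M+1$. Indeed, if an interval starts with $|x|<\epsilon$, the state stays in $B_{2\epsilon}\subset S$ during it, and (a) applies. If it starts with $|x|\ge\epsilon$, then \eqref{eq.decrease} applies. The last claim of Lemma~\ref{lem.loop}, with $x(t)$ as initial state, yields $V^\star(x(t))\le\epsilon+2\nu(2\epsilon)$.

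(ii) Combine (i) with Lemma~\ref{lem.sgd}.

(iii) By (ii) and the Borel--Cantelli lemma, almost surely $w_k$ is an $\epsilon_k$-solution for all large $k$. We work on this event. Property (a) and $\nu(\epsilon_k)\to0$ give uniform convergence of the critics.

Under the additional hypotheses, choose $\rho>0$ such that $V^\star$ is $C^1$ near $\Omega'=\Omega+B_\rho$ and $\Omega'\subset S$. The origin minimizes $V^\star$ and $V^\star(0)=0$, so $\nabla V^\star(0)=0$ and $\nu(r)=o(r)$. Thus $|V_{w_k}-V^\star|\le\epsilon_k$ on $\Omega'$ for large $k$.

Take any $x_k\in\Omega$, and let $y_k$ be the minimizer defining $\hat\pi_{w_k}(x_k)$. Put $s_k=\sqrt{\epsilon_k}$, $v_k=(x_k-y_k)/s_k$ and $v_k^\star=\nabla V^\star(x_k)$. Comparison with the candidate $x_k$ gives $|x_k-y_k|^2\le2s_k(M+1)\to0$, so $y_k\in\Omega'$ eventually. Comparison with the candidate $x_k-s_kv_k^\star$ gives
\[
V^\star(x_k-s_kv_k)+\frac{s_k}2|v_k|^2\le V^\star(x_k-s_kv_k^\star)+\frac{s_k}2|v_k^\star|^2+2\epsilon_k .
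\]
Expand $V^\star$ at $x_k$ on both sides and divide by $s_k$. Since $\nabla V^\star$ is uniformly continuous on $\Omega'$,
\[
\tfrac12|v_k-v_k^\star|^2\le o(1)\,(|v_k|+|v_k^\star|)+2s_k .
\]
The $v_k^\star$ are bounded, so $v_k-v_k^\star\to0$. If head $j$ is active at $y_k$, then $y_k$ is also an interior minimizer of $V_j+|\cdot-x_k|^2/(2s_k)$ on $D$. Hence $\nabla_x\phi_j(y_k)=v_k$.

Now consider any subsequence along which $x_k\to x$, $\hat\pi_{w_k}(x_k)\to u$ and $\pi^\star(x_k)\to u'$. If $|y_k|\ge\epsilon_k$ infinitely often, then (b) gives $H(y_k,\hat\pi_{w_k}(x_k),v_k)\le0$ for those $k$, and so $H(x,u,\nabla V^\star(x))\le0$. Otherwise $x=0$ and $u=0$, and the same inequality holds. On the other hand, \eqref{eq.dpp} for constant controls shows that $H(x,\cdot,\nabla V^\star(x))\ge0$ on $U$. Therefore $u=\pi^\star(x)$. By continuity $u'$ is also a minimizer, so $u'=u$. Compactness of $\Omega$ and $U$ now gives $\hat\pi_{w_k}(x_k)-\pi^\star(x_k)\to0$. As the $x_k$ were arbitrary, the convergence is uniform.
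\end{proof}

The next theorem supplies, for the gated algorithm and fixed dimensions, the polynomial bound that P2 postulates.

\begin{theorem}\label{thm.rate}
In Theorem~\ref{thm.main}, assume also \eqref{eq.growth} and take the second horizon of Lemma~\ref{lem.horizon}. Use the grid heads, together with any fixed finite family of further heads satisfying Assumption~\ref{as.net}, and let $\omega^0\in[0,\bar M]^N$. Then every $\epsilon$-solution satisfies $\sup_S|V_w-V^\star|\le CL\epsilon$. As $\epsilon\to0$, the width $N$, the iteration bound $I$ and the sample count $\sum_{i\le I}b_i$ are all $O(\epsilon^{-c_0(n+m)})$. The constant $c_0$ depends only on $L$, $C$ and $q$; the implied constants may depend on all the data.
\end{theorem}
\begin{proof}
On $B_\epsilon\subset S$ we have $V^\star(x)\le C\,l(x,0)\le CL\epsilon$, which proves the first claim. Next, $\ell(\epsilon/8)\ge(\epsilon/8)^q/C$, so $T\le2Cq\ln(1/\epsilon)+O(1)$ and $\kappa=O(\epsilon^{-3-6LCq})$. Hence $1/\delta$, $1/\gamma$, $K$ and $A$ are $O(\epsilon^{-c_1})$, and $N=O(\epsilon^{-c_2(n+m)})$, with $c_1,c_2$ depending only on $L,C,q$. Since $e^{-1/\gamma}\le e^{-1/\epsilon}$, condition \eqref{eq.par2} holds with $\tau=\gamma^2$ for small $\epsilon$. The bounds follow by substitution in \eqref{eq.par2}, \eqref{eq.par3} and $\cL(w^0)\le A\bar M^2+\lambda N\bar M$.
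\end{proof}

\begin{remark}
Theorem~\ref{thm.main} concerns Algorithm~\ref{alg.main} and makes no claim for the unmodified RCTAC. It requires a compact input set, a locally Lipschitz cost, and samples from a ball larger than $\Omega$. Richness must hold for every $\theta$, which is ensured by keeping the centers and controls of the grid heads fixed. The other weights are trained jointly with the biases, but the proof of optimality uses stationarity in the biases only. Uniform convergence of policies is proved for $\hat\pi_w$, and the closed-loop guarantee for $\pi_w$.
\end{remark}

\begin{remark}
A single finite network gives practical stability. If a local stabilizer $\pi_{\rm loc}$ is known whose region of attraction contains $B_\epsilon$, switching to it at $t_*$ drives the state to the origin. The infinite horizon cost is then at most $V^\star(x)+\epsilon+\sup_{B_\epsilon}V^{\pi_{\rm loc}}$, where $V^{\pi_{\rm loc}}$ is the cost of $\pi_{\rm loc}$. Suppose, for instance, that $f$ is $C^1$ with $f(0,0)=0$ and stabilizable linearization, that $0$ is interior to $U$, and that $l$ is a positive definite quadratic form. A stabilizing linear feedback then has local cost $O(|x|^2)$. In this case the last term is $O(\epsilon^2)$, and \eqref{eq.growth} holds with $q=2$.
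\end{remark}

\section{Results}\label{sec.res}
Three analytical examples show why the loss was changed, that Theorem~\ref{thm.main} covers systems excluded by P1, and that the form of the bound in Theorem~\ref{thm.rate} is necessary.

\subsection{Example I: Linear System with a Misleading Squared Hamiltonian}\label{sec.ex1}
Let $\dot x=x+u$, $l=x^2+u^2$, $U=[-3,3]$ and $\Omega=[-1,1]$. Residual losses are known to admit the wrong root of the Riccati equation \cite{borovykh}, here $p=1-\sqrt2$. Requiring a positive definite critic, as in \cite{duan}, does not exclude this root at any positive tolerance.

Let $\chi$ be smooth, with $\chi(0)=0$, $\chi>0$ elsewhere, and $\chi(s)=1$ for $|s|\ge1$. For $0<a<1/2$, let $k_a$ be a smooth function with values in $[p,1]$, equal to $1$ for $|x|\le a$ and to $p$ for $|x|\ge2a$. Take
\[
V(x)=\chi(x/a)(1+px^2),\qquad \pi(x)=-k_a(x)x .
\]
The critic is positive definite on $\Omega$. For $|x|\le a$ the closed-loop velocity vanishes and $H=2x^2$. For $|x|\ge a$, the identity $1+2p-p^2=0$ gives $H=(k_a(x)-p)^2x^2$. Thus $0\le H\le8a^2$ on $\Omega$, and $\E[H^2]\to0$ as $a\to0$. Yet $\dot x=(1-k_a(x))x$, so $|x|$ never decreases, and it grows exponentially for $|x|\ge2a$. By contrast, Theorems~\ref{thm.main} and \ref{thm.rate} apply to this plant.

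\subsection{Example II: Nonlinear System without a Continuous Stabilizer}
Consider the nonholonomic integrator $\dot x=(u_1,\ u_2,\ x_1u_2-x_2u_1)$, with $U$ the unit disc and $l=|x|^2+|u|^2$. It has no continuous stabilizing feedback \cite{brockett,clss}, so P1 fails. Moving $(x_1,x_2)$ radially to zero and then around a circle through zero steers any state to the origin in time $O(|x_1|+|x_2|+\sqrt{|x_3|})$. Hence $V^\star$ is locally bounded and $\nu(r)\to0$. Since $|f|\le1+|x|$, the cost over the first unit of time tends to infinity with $|x(0)|$, so the sublevel sets are bounded. Assumption~\ref{as.problem} holds for every compact $\Omega$. Parts (i) and (ii) of Theorem~\ref{thm.main} and the convergence of the critics therefore apply.

\subsection{Example III: A Lower Bound}
We use the standard hidden-perturbation argument \cite{nemirovski}. A \emph{model evaluation} returns $f$, $l$ and any derivatives that exist at one point $(x,u)$.

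\begin{proposition}\label{prop.lower}
Let $\Omega$ and $U$ be unit balls. Consider the problems satisfying Assumption~\ref{as.problem} and \eqref{eq.growth} with $M=1$, $R=3$, $L=36$ and $C=q=2$. Let $0<\epsilon\le1/48$. Any randomized algorithm that, for each such problem, approximates $V^\star$ within $\epsilon$ uniformly on $\Omega$ with probability at least $2/3$ needs at least $c_{n,m}\epsilon^{-(n+m-1)}$ model evaluations in the worst case, where $c_{n,m}>0$.
\end{proposition}
\begin{proof}
Take $f=-x$, $l_0=|x|^2$ and $a=3\epsilon$. For a unit vector $z$ and $v\in U$, let
\[
\Gamma_{z,v}=\{(tz,v):\tfrac12\le t\le1\},\qquad l_{z,v}(x,u)=|x|^2-\big(a-\operatorname{dist}((x,u),\Gamma_{z,v})\big)_+ .
\]
Then $|x|^2/2\le l_{z,v}\le|x|^2$, and the optimal costs lie between $|x|^2/4$ and $|x|^2/2$. All these problems belong to the stated class. The optimal cost at $z$ is $1/2$ for $l_0$. For $l_{z,v}$, the constant input $v$ shows that it is at most $1/2-a\ln2<1/2-2\epsilon$.

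Run the algorithm on $l_0$ and $l_{z,v}$ with the same random choices. With probability at least $1/3$ both runs succeed, and their outputs then differ. In that event the run on $l_0$ must evaluate the model within distance $a$ of $\Gamma_{z,v}$. These closed neighborhoods are disjoint for $5a$-separated pairs $(z,v)$, because $|tz-t'z'|\ge|z-z'|/2$ for $t,t'\ge1/2$. One can choose at least a constant times $a^{-(n+m-1)}$ such pairs. Summing over them bounds the expected number of evaluations on $l_0$ from below.
\end{proof}

\section{Conclusion}\label{sec.con}
For locally Lipschitz problems with compact input set satisfying Assumption~\ref{as.problem}, a rich gated network and a one-sided loss allow the RCTAC convergence theorem to be replaced by one that assumes neither smoothness, global optimization nor exact representation. Every nearly stationary point gives a uniformly accurate critic and a practically stabilizing actor that reaches the target ball at nearly optimal cost. Projected SGD with growing batches finds such a point from any initial weights. Under \eqref{eq.growth}, the work is polynomial in $1/\epsilon$, with an exponent of the necessary order in $n+m$. The constants are very conservative, and no computational advantage over grid methods is claimed. The best constant in the exponent remains open, as does a guarantee when the centers of all quadratic heads move freely.

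\begin{thebibliography}{99}
\bibitem{bardi} M. Bardi and I. Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}. Birkh\"auser, 1997.
\bibitem{abukhalaf} M. Abu-Khalaf and F. L. Lewis, ``Nearly optimal control laws for nonlinear systems with saturating actuators using a neural network HJB approach,'' \emph{Automatica}, vol. 41, 2005.
\bibitem{leesutton} J. Lee and R. S. Sutton, ``Policy iterations for reinforcement learning problems in continuous time and space: Fundamental theory and methods,'' \emph{Automatica}, vol. 126, 2021.
\bibitem{bian} T. Bian and Z.-P. Jiang, ``Reinforcement learning and adaptive optimal control for continuous-time nonlinear systems: A value iteration approach,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol. 33, 2022.
\bibitem{duan} J. Duan, J. Li, Q. Ge, S. E. Li, M. Bujarbaruah, F. Ma, and D. Zhang, ``Relaxed actor-critic with convergence guarantees for continuous-time optimal control of nonlinear systems,'' arXiv:1909.05402.
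\bibitem{tang} W. Tang, H. V. Tran, and Y. P. Zhang, ``Policy iteration for the deterministic control problems: A viscosity approach,'' arXiv:2301.00419.
\bibitem{cho} N. Cho and Y. Kim, ``Policy iteration for stationary discounted Hamilton--Jacobi--Bellman equations: A viscosity approach,'' arXiv:2604.10191.
\bibitem{kim} M. Kim, Y. Kim, N. Cho, and Y. Kim, ``Monotone neural policy iteration for high-dimensional first-order Hamilton--Jacobi--Bellman equations,'' arXiv:2605.07116.
\bibitem{meng} Y. Meng, R. Zhou, A. Mukherjee, M. Fitzsimmons, C. Song, and J. Liu, ``Physics-informed neural network policy iteration: Algorithms, convergence, and verification,'' arXiv:2402.10119.
\bibitem{liu} J. Liu, ``Verifiable error bounds for physics-informed neural network solutions of Lyapunov and Hamilton-Jacobi-Bellman equations,'' arXiv:2603.19545.
\bibitem{cohen} S. N. Cohen, J. Hebner, D. Jiang, and J. Sirignano, ``Neural actor-critic methods for Hamilton-Jacobi-Bellman PDEs: Asymptotic analysis and numerical studies,'' arXiv:2507.06428.
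\bibitem{sirignano} J. Sirignano, K. Spiliopoulos, and S. Cohen, ``Global convergence of DGM and PINN algorithms for solving nonlinear PDEs,'' arXiv:2607.24726.
\bibitem{esteve} C. Esteve-Yag\"ue, R. Tsai, and A. Massucco, ``Finite-difference least square methods for solving Hamilton-Jacobi equations using neural networks,'' arXiv:2406.10758.
\bibitem{bokanowski} O. Bokanowski, C. Esteve-Yag\"ue, and R. Tsai, ``Solving Hamilton-Jacobi equations by residual minimization of monotone finite-difference discretizations,'' arXiv:2601.21764.
\bibitem{ancona} F. Ancona and A. Bressan, ``Nearly time optimal stabilizing patchy feedbacks,'' arXiv:math/0512531.
\bibitem{priuli} A. Bressan and F. S. Priuli, ``Nearly optimal patchy feedbacks for minimization problems with free terminal time,'' arXiv:0708.3897.
\bibitem{fleming} W. H. Fleming and W. M. McEneaney, ``A max-plus-based algorithm for a Hamilton-Jacobi-Bellman equation of nonlinear filtering,'' \emph{SIAM J. Control Optim.}, vol. 38, 2000.
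\bibitem{kunisch} K. Kunisch and D. V\'asquez-Varas, ``Structure preserving approximation of semiconcave functions,'' arXiv:2602.07770.
\bibitem{clss} F. H. Clarke, Y. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom. Control}, vol. 42, 1997.
\bibitem{jacobs} R. A. Jacobs, M. I. Jordan, S. J. Nowlan, and G. E. Hinton, ``Adaptive mixtures of local experts,'' \emph{Neural Computation}, vol. 3, 1991.
\bibitem{chang} Y.-C. Chang, N. Roohi, and S. Gao, ``Neural Lyapunov control,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{yang} L. Yang, H. Dai, Z. Shi, C.-J. Hsieh, R. Tedrake, and H. Zhang, ``Lyapunov-stable neural control for state and output feedback: A novel formulation,'' in \emph{Proc. ICML}, 2024.
\bibitem{ghadimi} S. Ghadimi, G. Lan, and H. Zhang, ``Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization,'' \emph{Math. Program.}, vol. 155, 2016.
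\bibitem{borovykh} A. Borovykh, D. Kalise, A. Laignelet, and P. Parpas, ``Data-driven initialization of deep learning solvers for Hamilton-Jacobi-Bellman PDEs,'' arXiv:2207.09299.
\bibitem{brockett} R. W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983.
\bibitem{nemirovski} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\end{thebibliography}
\end{document}
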